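\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\begin{document}

\title{Convex Hulls of Gaussian Quadratic Images:\\
Where the First Order Relaxation Stops Being Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V\subset\re^m$ be the image, under $m$ quadratic forms, of the set cut from the unit sphere of $\re^n$ by $k$ homogeneous quadratic equations. For $k=1$, Nie proved that $\conv(V)$ coincides with its first order semidefinite relaxation. We determine how far $k$ can be raised when all the forms are drawn independently from the Gaussian orthogonal ensemble, $m\ge2$ is fixed, $k\le n$, and $n\to\infty$. The following hold with probability tending to one. For $m=2$, the relaxation is exact if $k/n^{1/6}\to0$ and inexact if $k/n^{1/6}\to\infty$. For $m\ge3$, it is inexact as soon as $k\ge2$. If $k=n^{\alpha+o(1)}$ with $0<\alpha<1$, and $\alpha$ avoids an explicit sequence of critical values, the Hausdorff distance between the two sets is $(1-1/r+o(1))\,k/(2\sqrt n)$. Here $r\in\{1,2,\ldots,\infty\}$ is an explicit step function of $\alpha$ depending on $m$.
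\end{abstract}

\section{Introduction}

The simplest way to approximate the convex hull of a quadratically parameterized set is to replace $xx^T$ by a positive semidefinite matrix. For symmetric $n\times n$ matrices $A_1,\ldots,A_m$ and $B_1,\ldots,B_k$, let
\begin{equation}\label{eq:V}
\begin{aligned}
T&=\{x\in\re^n:\ x^Tx=1,\ x^TB_1x=\cdots=x^TB_kx=0\},\\
V&=\{(x^TA_1x,\ldots,x^TA_mx):\ x\in T\}.
\end{aligned}
\end{equation}
The {\it first order relaxation} of $\conv(V)$ is
\[
\HH=\{(A_1\bullet X,\ldots,A_m\bullet X):\ X\succeq0,\ \tr X=1,\ B_1\bullet X=\cdots=B_k\bullet X=0\}.
\]
We call it {\it exact} if $\conv(V)=\HH$. Using the rank bound of Pataki \cite{Pat}, Nie \cite[Theorem~3.1]{Nie} proved a result that gives exactness whenever $k=1$ and $T\ne\emptyset$. For $k=2$ it is easy to build counterexamples by hand. They leave open whether the restriction to $k=1$ matters for typical data when the number of variables is large.

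Much is known about related questions. Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite{AKW} studied when a spectrahedral cone is generated by rank one matrices, which concerns all choices of the $A_i$ at once. For random data, Burer and Ye \cite{BY} showed that a class of quadratic programs with few constraints is solved exactly by the relaxation with high probability. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} proved equality of optimal values in a Gaussian model with a fixed number of constraints, and an approximate version in a semi-random model. Amelunxen and B\"urgisser \cite{AB} gave integral formulas for the distribution of the optimal rank of a Gaussian semidefinite program. These probabilistic results treat one objective function at a time. The equality $\conv(V)=\HH$ requires exactness for every linear combination of the $A_i$, and we shall see that it is decided by rare combinations.

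In this paper, $A_1,\ldots,A_m,B_1,\ldots,B_k$ are independent matrices from the Gaussian orthogonal ensemble (GOE), $m\ge2$ is fixed, $1\le k=k(n)\le n$, and $n\to\infty$. For $m=2$, we show that Nie's conclusion persists with high probability for $k=o(n^{1/6})$ (Section~2). It fails with high probability when $k/n^{1/6}\to\infty$, and for $m\ge3$ it fails with high probability as soon as $k\ge2$ (Section~3). For $k=n^{\alpha+o(1)}$ with noncritical $\alpha\in(0,1)$, we find the asymptotic distance between $\conv(V)$ and $\HH$. Its leading constant has infinitely many jumps as $\alpha$ increases to $1/3$ (Section~4). The results carry over to Gaussian rational parameterizations with denominator $1+x^Tx$ (Section~5). We do not treat the window $k\asymp n^{1/6}$ for $m=2$, and we make no claim about semidefinite representations other than $\HH$.

The rare combinations are those whose largest eigenvalues nearly coincide. The main step is to determine how tightly the $r$ largest eigenvalues can cluster in a linear family of GOE matrices. The closest earlier work on this point is by Breiding, Kozhasov and Lerario \cite{BKL}. They expressed as an integral the expected number of directions in a three dimensional family where the extreme eigenvalue is double. The smallest gaps of a single GOE matrix were found by Feng, Tian and Wei \cite{FTW}. We need statements that hold with high probability, and we obtain them from a second moment argument based on a monotonicity property of deformed GOE matrices.

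\bigskip
\noindent{\it Notations}\,
A GOE matrix has density proportional to $\exp(-\tr M^2/4)$, so its diagonal entries have variance $2$ and the others have variance $1$. The eigenvalues of $M$ are $\lambda_1\ge\cdots\ge\lambda_n=\lmin$. We write $\bullet$ for the Frobenius inner product, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Put
\[
d_i(M)=\lambda_1(M)-\lambda_i(M),\qquad \sigma=n^{-1/6},\qquad \nu_r=\tfrac12r(r+1)-1.
\]
By the classical count of von Neumann and Wigner, $\nu_r$ is the codimension of the set of matrices with an $r$-fold eigenvalue. Set $A(\theta)=\sum_i\theta_iA_i$, and similarly for other tuples of matrices. {\it With high probability (w.h.p.)} means with probability tending to $1$. The letters $c,C$ denote positive constants independent of $n$, and $a\asymp b$ means $cb\le a\le Cb$. Standard Gaussian estimates and net arguments are used as in \cite{Ver}.

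\section{Planar images with few constraints}

We compare $\conv(V)$ and $\HH$ through their support functions. For a symmetric matrix $L$, let
\[
v(L)=\min_{x\in T}x^TLx,\qquad
v^*(L)=\min\{L\bullet X:\ X\succeq0,\ \tr X=1,\ B_j\bullet X=0\ \forall j\},
\]
with $\min\emptyset=+\infty$. By the minimax theorem,
\begin{equation}\label{eq:dual}
v^*(L)=\sup_{y\in\re^k}\lmin(L+B(y)).
\end{equation}
Put $D(\theta)=\lambda_1(A(\theta))I-A(\theta)$. The relaxation is exact if and only if $v(D(\theta))=v^*(D(\theta))$ for all $\theta\in\re^m$. If $T\neq\emptyset$, the Hausdorff distance is
\begin{equation}\label{eq:dist}
\dist(\conv(V),\HH)=\max_{|\theta|=1}\big[v(D(\theta))-v^*(D(\theta))\big].
\end{equation}

\begin{theorem}\label{thm:exact}
Let the $A_i,B_j$ be independent GOE matrices. If $m=2$ and $k=o(n^{1/6})$, then $\conv(V)=\HH$ w.h.p.
\end{theorem}

The proof requires some facts about the GOE. Define $\gamma_i\in[-2,2]$ by $\frac1{2\pi}\int_{\gamma_i}^2\sqrt{4-t^2}\,dt=i/n$. Call $M$ {\it rigid} if $|\lambda_i(M)-\sqrt n\gamma_i|\le n^{1/100}\sigma$ for all $i$.

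\begin{theorem}\label{thm:GOE}
Let $M$ be a GOE matrix.
\begin{itemize}
\item[(i)] {\rm(\cite{AGZ})} Its ordered eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-|\lambda|^2/4}$.
\item[(ii)] {\rm(\cite{TW,Sos})} For fixed $r$, the vector $((\lambda_i-2\sqrt n)/\sigma)_{i\le r}$ converges in distribution to a law with a density on $\re^r$.
\item[(iii)] {\rm(\cite[Theorem~2.2]{EYY})} For every fixed $a$, $M$ is rigid with probability $1-O(n^{-a})$.
\end{itemize}
\end{theorem}

We have $2-\gamma_i\asymp(i/n)^{2/3}$. So a rigid matrix has $d_i=(1+o(1))\sqrt n(2-\gamma_i)$, uniformly for $i\ge n^{1/20}$. The function $1/(2-t)$ has mean $1$ under the semicircle law. Hence, uniformly over rigid matrices,
\begin{equation}\label{eq:rigid}
d_i\asymp\sigma i^{2/3}\quad(i\ge n^{1/20}),\qquad\quad
\sum_{i>R}\frac1{d_i}=(1+o(1))\sqrt n.
\end{equation}
The second formula holds when $n^{1/20}\le R=o(n)$. It also holds for fixed $R$ when $d_{R+1}\ge n^{-2/5}$, because the extra terms then add up to $O(n^{9/20})$.

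Our first tool excludes very tight clusters of eigenvalues in all directions at once.

\begin{pro}\label{pro:none}
Fix $r\ge2$ and $p>m-1$; when $m=2$, the value $p=1$ is also allowed. For large $n$ and $0<\delta\le1$,
\[
\PP\Big(\min_{|\theta|=1}d_r(A(\theta))\le\delta\Big)\le C\,\delta^{-p}(\delta/\sigma)^{\nu_r}.
\]
\end{pro}

\begin{proof}
We first show that a single GOE matrix satisfies
\begin{equation}\label{eq:repulsion}
\PP(d_r(M)\le t\sigma)\le Ct^{\nu_r}\qquad(t>0).
\end{equation}
By Theorem~\ref{thm:GOE}(i), the vector $g=((\lambda_a-\lambda_{a+1})/\sigma)_{a<r}$ has a density $\Delta(g)\phi_n(g)$ on the positive orthant, where
\[
\Delta(g)=\prod_{a<b\le r}(g_a+\cdots+g_{b-1}).
\]
The factor $\phi_n$ is a marginal of a log-concave function, so it is log-concave by Pr\'ekopa's theorem. The same is then true of $\Delta\phi_n$. By Theorem~\ref{thm:GOE}(ii), the covariance matrix of $g$ is at least $cI$, since otherwise the limit law would lie in a hyperplane. An isotropic log-concave density is bounded by a constant depending only on the dimension \cite[Theorem~5.14]{LV}. Thus $\Delta\phi_n\le C$.

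Again by Theorem~\ref{thm:GOE}(ii), some fixed compact subset of the open orthant has probability at least $1/2$ for large $n$. It contains a point $g^{(n)}$ with $\phi_n(g^{(n)})\ge c$. For $g\in(0,1]^{r-1}$, we have $\Delta\ge c$ at the midpoint $\bar g$ of $g$ and $g^{(n)}$. Therefore
\[
\phi_n(g)\le\phi_n(\bar g)^2/\phi_n(g^{(n)})\le C.
\]
Integrating $\Delta$ over $\{\sum_a g_a\le t\}$ gives \eqref{eq:repulsion} for $t\le1$. The case $t>1$ is trivial.

For a fixed unit vector $\theta$, the derivatives of $A$ along an orthonormal tangent frame are independent GOE matrices, independent of $A(\theta)$. So the spherical gradient of $\lambda_i(A(\theta))$ has law $N(0,2I_{m-1})$ conditionally on $A(\theta)$. Apply the Sobolev inequality on the sphere to the Lipschitz function $\psi(\theta)=(2\delta-d_r(A(\theta)))_+$. This gives
\[
\EE\max\psi^p\le C\,\EE\int(\psi^p+|\nabla\psi|^p)\,d\theta\le C\,\PP(d_r(M)\le2\delta).
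\]
The event in the proposition implies $\max\psi\ge\delta$. Now use Markov's inequality and \eqref{eq:repulsion}.
\end{proof}

The second tool reduces both optimization problems to a small block. Let $D=\diag(d_1,\ldots,d_n)$ be deterministic, with $0=d_1\le\cdots\le d_n$. Let $G_1,\ldots,G_\ell$ be independent GOE matrices. Given $h>0$ and $1\le R<n$ with $d_{R+1}>0$, put
\begin{equation}\label{eq:par}
\Lambda=d_{R+1},\qquad \kappa=\sum_{i>R}\frac1{d_i},\qquad
\tau=\frac h\kappa,\qquad \varrho=\frac{\sqrt h}{\kappa},\qquad \eps=\sqrt{\frac\tau\Lambda}.
\end{equation}
Splitting off the first $R$ coordinates, write for $\xi\in\re^\ell$
\[
D=\begin{bmatrix}D_0&0\\0&D_1\end{bmatrix},\qquad
G(\xi)=\begin{bmatrix}b(\xi)&W(\xi)^T\\W(\xi)&Q(\xi)\end{bmatrix},
\]
\[
N(\xi)=D+G(\xi),\qquad \widehat N(\xi)=D_0+b(\xi)-\kappa|\xi|^2I_R.
\]

\begin{lem}\label{lem:schur}
There are absolute constants $C_0,C_1\ge1$ with the following property. If $h\ge C_0(\ell+R)$ and $C_1\eps\le1/2$, then with probability at least $1-Ce^{-ch}$:
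\begin{itemize}
\item[(i)] $\|b(\xi)\|\le\sqrt h\,|\xi|$ for all $\xi$;
\item[(ii)] for all $|\xi|\le4\varrho$ and $|t|\le4\tau$, the lower right block of $N(\xi)-tI$ is positive definite, and its Schur complement is within $C_1\eps\tau$ of $\widehat N(\xi)-tI$ in operator norm.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Gamma=D_1^{-1/2}$, so that $\|\Gamma\|^2=1/\Lambda$ and $\|\Gamma\|_F^2=\kappa$. We claim that, with the stated probability, all unit vectors $\xi\in\re^\ell$ and $p\in\re^R$ satisfy
\begin{equation}\label{eq:three}
|p^Tb(\xi)p|\le\sqrt h,\qquad
\big||\Gamma W(\xi)p|^2-\kappa|\xi|^2|p|^2\big|\le C\eps\kappa,\qquad
\|\Gamma Q(\xi)\Gamma\|\le C\sqrt{\kappa/\Lambda}.
\end{equation}
First fix $\xi$ and $p$. The variable $p^Tb(\xi)p$ has law $N(0,2)$. The vector $W(\xi)p$ is standard Gaussian, so Bernstein's inequality bounds the second quantity by $C(\sqrt{h\kappa/\Lambda}+h/\Lambda)=C(\eps+\eps^2)\kappa$, outside probability $2e^{-h}$. Chevet's inequality and Gaussian concentration bound the third by
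\[
C\big(\|\Gamma\|\|\Gamma\|_F+\sqrt h\,\|\Gamma\|^2\big)=C(1+\eps)\sqrt{\kappa/\Lambda},
\]
outside probability $e^{-h}$. The expressions inside the norms in \eqref{eq:three} are linear or quadratic in each of $\xi,p$ on which they depend. Their suprema are therefore at most twice their maxima over a product of $1/8$-nets, which has at most $17^{\ell+R}$ points. A union bound proves the claim when $C_0$ is large, and (i) follows.

For $\xi,t$ as in (ii), we get $\|\Gamma Q(\xi)\Gamma-t\Gamma^2\|\le C\eps$. So $D_1+Q(\xi)-tI$ is positive definite when $C_1$ is large, with inverse $\Gamma(I+O(\eps))\Gamma$. By \eqref{eq:three},
\[
W(\xi)^T(D_1+Q(\xi)-tI)^{-1}W(\xi)=\kappa|\xi|^2(I+O(\eps)).
\]
Since $\kappa|\xi|^2\le16\tau$, this proves (ii).
\end{proof}

Now suppose that the last $k$ of the matrices $G_i$ are $B_1,\ldots,B_k$. Write $\xi=(w,y)$ with $y\in\re^k$; when $\ell=k$ there is no $w$. For a symmetric $R\times R$ matrix $X$, define $\beta(X)\in\re^k$ by $y^T\beta(X)=b(0,y)\bullet X$. Let $\Omega=\{X\succeq0:\tr X=1\}$ be the set of positive semidefinite $R\times R$ matrices of trace one. For $X\in\Omega$ put
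\[
\Phi(X)=\max_y\ \widehat N(w,y)\bullet X=\widehat N(w,0)\bullet X+\frac{|\beta(X)|^2}{4\kappa}.
\]

\begin{pro}\label{pro:values}
Under the hypotheses of Lemma~\ref{lem:schur}, and on its event, the following hold for every $|w|\le\varrho$, with $L=N(w,0)$.
\begin{itemize}
\item[(i)] $|v^*(L)-\min_{X\in\Omega}\Phi(X)|\le C_1\eps\tau$.
\item[(ii)] $v(L)\ge\min_{|p|=1}\Phi(pp^T)-C_1\eps\tau$.
\item[(iii)] If $R=1$ and $\ell=k$, then $T\neq\emptyset$, and $v(L')=v^*(L')$ whenever $\|L'-D\|\le\tau$.
\end{itemize}
\end{pro}

\begin{proof}
Lemma~\ref{lem:schur}(i) gives $|\beta(X)|\le\sqrt h$ on $\Omega$, and
\[
\widehat N(w,0)\succeq-2\tau I,\qquad \Phi(e_1e_1^T)\le2\tau,\qquad
\widehat N(w,y)_{11}\le-5\tau\ \text{ if }|y|=3\varrho.
\]
For $|\xi|\le4\varrho$ and $|t|\le4\tau$, Lemma~\ref{lem:schur}(ii) gives
\begin{equation}\label{eq:transfer}
\begin{aligned}
\lmin(\widehat N(\xi))\ge t+C_1\eps\tau\ &\Longrightarrow\ \lmin(N(\xi))\ge t,\\
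\lmin(\widehat N(\xi))\le t-C_1\eps\tau\ &\Longrightarrow\ \lmin(N(\xi))\le t.
\end{aligned}
\end{equation}
In particular, $\lmin(N(w,y))$ is at least $-3\tau$ at $y=0$ and at most $-4\tau$ for $|y|=3\varrho$.

(i) The functions $\lmin(N(w,y))$ and $\lmin(\widehat N(w,y))$ are concave in $y$. By the bounds above, both attain their global maxima in $|y|<3\varrho$. The first maximum is $v^*(L)$ by \eqref{eq:dual}. The second is $\min_\Omega\Phi\in[-2\tau,2\tau]$ by the minimax theorem. Now apply \eqref{eq:transfer}.

(ii) Let $x\in T$ and $t=x^TLx\ge-3\tau$. We may assume $t\le4\tau$. For every $y$ we have $x^T(N(w,y)-tI)x=0$. The vector $p$ of the first $R$ coordinates of $x$ is nonzero, because the lower right block of $L-tI$ is positive definite. Take $X=pp^T/|p|^2$ and $y=\beta(X)/(2\kappa)$, so that $|y|\le\varrho$. Passing to the Schur complement gives
\[
0\ge|p|^2\big(\Phi(X)-t-C_1\eps\tau\big).
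\]

(iii) For $|y|\le3\varrho$ we have $\widehat N(y)\le\tau/4$, so $\lmin(N(y))\le\tau$. By interlacing, the second smallest eigenvalue of $N(y)$ exceeds $4\tau$. Hence the smallest eigenvalue of $L'+B(y)$ is simple on this ball. It is at least $-\tau$ at the center and at most $-3\tau$ on the boundary, so its global maximum is attained inside the ball. Let $x$ be a unit eigenvector for it at the maximizer. The gradient $(x^TB_jx)_j$ vanishes there. Thus $x\in T$ and $x^TL'x=v^*(L')$.
\end{proof}

To apply these statements to $D(\theta)$, we condition on $A(\theta)$ and pass to its eigenbasis. GOE matrices independent of $A(\theta)$ keep their joint law under this change of basis.

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:exact}}\,
Let $h=\max\{C_0(k+1),n^{1/8}\}=o(n^{1/6})$. Choose $\delta$ with $h/\sqrt n=o(\delta)$ and $\delta=o(n^{-1/3})$. By Proposition~\ref{pro:none} with $r=2$ and $p=1$, w.h.p.\ $d_2(A(\theta))>\delta$ for all unit vectors $\theta$.

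Fix an $n^{-2}$-net of the circle with $O(n^2)$ points. W.h.p.\ $A_1$, $A_2$ and all $A(\theta')$ with $\theta'$ in the net are rigid. For $D=D(\theta')$, $R=1$ and $\ell=k$, \eqref{eq:rigid} gives $\kappa=(1+o(1))\sqrt n$, so $\eps\to0$. Since $n^2e^{-ch}\to0$, the event of Lemma~\ref{lem:schur} holds at all net points w.h.p. Every unit vector $\theta$ has a net point $\theta'$ with $\|A(\theta)-A(\theta')\|=O(n^{-3/2})\le\tau$. Proposition~\ref{pro:values}(iii) applies to $L'=\lambda_1(A(\theta'))I-A(\theta)$, which differs from $D(\theta)$ by a multiple of $I$. So $v(D(\theta))=v^*(D(\theta))$ for all $\theta$.
\qed

\bigskip
\noindent{\it Remark:} For one fixed $\theta$, \eqref{eq:repulsion} gives $d_2(A(\theta))\ge n^{-1/5}$ w.h.p. If $k\le n^{1/4}$, Proposition~\ref{pro:values}(iii) with $h=2C_0n^{1/4}$ then shows that the two values agree in direction $\theta$ w.h.p. So for such $k$, the failures found in the next section occupy a vanishing fraction of the directions.

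\section{Too many constraints}

The exponent $1/6$ in Theorem~\ref{thm:exact} is optimal, and for larger $m$ not even one more constraint can be added to Nie's theorem.

\begin{theorem}\label{thm:fail}
Let the $A_i,B_j$ be independent GOE matrices, with $m$ fixed and $2\le k\le n$. Then $\conv(V)\ne\HH$ w.h.p.\ in each of the following cases:
\begin{itemize}
\item[(i)] $m=2$ and $k/n^{1/6}\to\infty$;
\item[(ii)] $m\ge3$.
\end{itemize}
\end{theorem}

To prove this, we need a converse to Proposition~\ref{pro:none}. We begin by showing that the top eigenvalues in two different directions are asymptotically independent. Related statements follow from edge universality for deformed matrices \cite{LS}. The direct proof below uses the Hermite expansion, as is customary in the study of noise sensitivity \cite{Cha}.

\begin{lem}\label{lem:noise}
Let $f=f_n$ be a Lipschitz function of the ordered eigenvalues, with $0\le f\le1$ and $\sum_i|\partial f/\partial\lambda_i|\le C/\sigma$ almost everywhere. Let $G,G'$ be independent GOE matrices. For each fixed $a\in(-1,1)$,
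\[
\operatorname{Cov}\big(f(G),\,f(aG+\sqrt{1-a^2}\,G')\big)\to0.
\]
\end{lem}

\begin{proof}
Let $f^{(j)}$ be the Hermite component of degree $j$ of $f$, as a function of the matrix entries. The covariance equals $\sum_{j\ge1}a^j\|f^{(j)}\|_{L^2}^2$, and $\sum_j\|f^{(j)}\|_{L^2}^2\le1$. So it suffices to show $\|f^{(j)}\|_{L^2}\to0$ for each fixed $j\ge1$.

Suppose $f^{(j)}\ne0$ and put $P=f^{(j)}/\|f^{(j)}\|_{L^2}$. This is an orthogonally invariant polynomial of degree $j$, hence a polynomial in $\tr G,\ldots,\tr G^j$. Therefore $\partial P/\partial\lambda_i=q(\lambda_i)$, where $q$ is a polynomial of degree less than $j$ whose coefficients depend on $G$ but not on $i$. Gaussian integration by parts gives
\[
j\,\|f^{(j)}\|_{L^2}=j\,\EE[fP]=2\,\EE\sum_i\frac{\partial f}{\partial\lambda_i}\,q(\lambda_i),
\qquad j=2\,\EE\sum_iq(\lambda_i)^2.
\]
For rigid $G$, the points $\lambda_i/\sqrt n$ lie in $[-3,3]$, and their empirical moments converge uniformly to those of the semicircle law. Equivalence of norms on polynomials of degree less than $j$ then gives $\max_iq(\lambda_i)^2\le Cn^{-1}\sum_iq(\lambda_i)^2$. For other $G$, bound the maximum by the sum. By the Cauchy--Schwarz inequality,
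\[
\|f^{(j)}\|_{L^2}\le C\sigma^{-1}\big(n^{-1/2}+\PP(G\text{ is not rigid})^{1/2}\big)\to0.\qedhere
\]
\end{proof}

Fix $r\ge2$, and let $\delta=\delta(n)$ satisfy
\begin{equation}\label{eq:delta}
n^{-1}\le\delta=o(\sigma),\qquad \delta^{-(m-1)}(\delta/\sigma)^{\nu_r}\to\infty.
\end{equation}
Call $M$ {\it clustered} if it is rigid, $d_r(M)\le2\delta$, and $d_{r+1}(M)\ge n^{-1/5}$. The next result produces a clustered direction in which the remaining matrices behave typically.

\begin{pro}\label{pro:cluster}
Assume \eqref{eq:delta}. Let $\mathcal G_n$ be a Borel set of $(m+k)$-tuples of symmetric matrices. Suppose that, for independent GOE matrices $G_i$,
\[
\PP\big((M,G_2,\ldots,G_{m+k})\in\mathcal G_n\big)\to1
\]
uniformly over all clustered $M$. Then w.h.p.\ there is an orthonormal basis $\theta_1,\ldots,\theta_m$ of $\re^m$ such that $A(\theta_1)$ is clustered and
\[
(A(\theta_1),\ldots,A(\theta_m),B_1,\ldots,B_k)\in\mathcal G_n.
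\]
\end{pro}

\begin{proof}
Write $\nu=\nu_r$. Describe the $r$ largest eigenvalues by
\[
\lambda_a=z+u\,\omega_a\quad(a\le r),\qquad u\ge0,\quad\sum_a\omega_a=0,\quad|\omega|=1,
\]
and put $S=\sum_{i>r}(z-\lambda_i)^{-2}$.

\smallskip
{\it Step 1: the conditional law of $u$.}
Consider $M_0+sG$, where $M_0$ is deterministic, $0<s\le1$, and $G$ is a GOE matrix. By Weyl's integration formula, its eigenvalue density is proportional to
\[
\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-|\lambda|^2/(4s^2)}J(\lambda),\qquad
J(\lambda)=\int_{O(n)}\exp\Big(\frac{M_0\bullet U\diag(\lambda)U^T}{2s^2}\Big)\,dU.
\]
Condition on $z,\omega,\lambda_{r+1},\ldots,\lambda_n$, which determine $S$. The polar Jacobian contributes $u^{r-2}$, and the differences within the cluster contribute $u^{r(r-1)/2}$. So the conditional density of $u$ is proportional to $u^{\nu-1}F(u)J(u)$, where
\[
F(u)=e^{-u^2/(4s^2)}\prod_{i>r}\prod_{a\le r}(1+t_{ia})_+,\qquad t_{ia}=\frac{u\,\omega_a}{z-\lambda_i}.
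\]

The function $J$ is convex and symmetric in $\lambda$. Since $\sum_a\omega_a=0$, its derivative in $u$ vanishes at $u=0$. Hence {\it $J(u)$ is nondecreasing}. The function $\log F$ is concave with zero derivative at $0$, so {\it $F$ is nonincreasing}, and $F(0)=1$. Finally, $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, so
\begin{equation}\label{eq:F}
F(u)\ge e^{-u^2(S+s^{-2})}\qquad\text{if }u^2S\le1/4.
\end{equation}

\smallskip
{\it Step 2: a bound for $S$.}
For a GOE matrix, $J=1$ and $s=1$. Integration by parts gives $\EE[-uF'(u)/F(u)]=\nu$. On the support of $F$ we have $t_{ia}>-1$ and $\sum_at_{ia}=0$, so $1+t_{ia}\le r$. Consequently
\[
-\frac{uF'(u)}{F(u)}=\frac{u^2}2+\sum_{i,a}\frac{t_{ia}^2}{1+t_{ia}}\ge\frac{u^2S}r,
\]
and $\EE[u^2S]\le r\nu$. By Theorem~\ref{thm:GOE}(ii), $u/\sigma$ converges in distribution to a positive random variable. We can therefore fix $K\ge1$ such that, for large $n$,
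\begin{equation}\label{eq:K}
\PP(u\le K\sigma/2,\ \sigma^2S\le K/2)\ge1/2.
\end{equation}

\smallskip
{\it Step 3: comparison of scales.}
For $\rho>0$ let
\[
f_\rho=\rho^{-\nu}(1-u/\rho)_+(1-\sigma^2S/K)_+,\qquad \mu_\rho=\EE f_\rho(G).
\]
Up to a factor independent of $\rho$, the conditional expectation of $f_\rho$ in Step~1 is
\[
(1-\sigma^2S/K)_+\int_0^1(1-t)\,t^{\nu-1}F(\rho t)J(\rho t)\,dt.
\]
Taking $J=1$ shows that $\mu_\rho$ is nonincreasing in $\rho$. With \eqref{eq:K}, this gives
\begin{equation}\label{eq:mu}
\mu_\delta\ge\mu_\rho\ge\mu_{K\sigma}\ge c\sigma^{-\nu}\qquad(\delta\le\rho\le K\sigma).
\end{equation}
In general, $F(\delta t)J(\delta t)\le J(\rho t)$ for $\delta\le\rho$. So \eqref{eq:F} yields, for every $M_0$,
\begin{equation}\label{eq:scale}
\EE f_\delta(M_0+sG)\le e^{\rho^2(K\sigma^{-2}+s^{-2})}\,\EE f_\rho(M_0+sG)
\qquad\Big(\delta\le\rho\le\frac\sigma{2\sqrt K}\Big).
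\end{equation}

\smallskip
{\it Step 4: the second moment.}
Let $Y=\int f_\delta(A(\theta))\,d\theta$, with the uniform probability measure on the sphere. Then $\EE Y=\mu_\delta$, and $\EE Y^2/\mu_\delta^2$ is the average of
\[
\Psi(\theta,\theta')=\mu_\delta^{-2}\,\EE\big[f_\delta(A(\theta))f_\delta(A(\theta'))\big].
\]
Let $s=\sqrt{1-(\theta^T\theta')^2}$ and assume $s>0$. Conditionally on either of $A(\theta),A(\theta')$, the other has the form $M_0+sG$.

Fix $\theta,\theta'$ and a small $\eta>0$, and take $\rho=\eta\sigma$. Applying \eqref{eq:scale} to each factor in turn, and then \eqref{eq:mu}, we get
\[
\Psi(\theta,\theta')\le e^{2K\eta^2+o(1)}\,\mu_\rho^{-2}\,\EE\big[f_\rho(A(\theta))f_\rho(A(\theta'))\big].
\]
Since $\sum_i|\partial u/\partial\lambda_i|\le\sqrt r$ and $\sum_i|\partial S/\partial\lambda_i|\le4S^{3/2}$, Lemma~\ref{lem:noise} applies to $\rho^\nu f_\rho$. The mean of this function is bounded below by \eqref{eq:mu}. So the right side tends to $e^{2K\eta^2}$. As $\eta$ is arbitrary, $\limsup\Psi(\theta,\theta')\le1$.

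For a uniform bound, take $\rho=\min\{\sigma,s\}/(2\sqrt K)$. Use \eqref{eq:scale} and $f_\rho\le\rho^{-\nu}$ if $\delta\le\rho$, and use $f_\delta\le\delta^{-\nu}$ otherwise. In both cases $\EE f_\delta(M_0+sG)\le C\max\{\delta,\rho\}^{-\nu}$. By \eqref{eq:mu},
\[
\Psi(\theta,\theta')\le C+C\sigma^\nu\max\{\delta,s\}^{-\nu}.
\]
The average of the last term is at most
\[
C\sigma^\nu\int_0^1 s^{m-2}\max\{\delta,s\}^{-\nu}\,ds\le C\sigma^\nu\big(\log n+\delta^{m-1-\nu}\big),
\]
which tends to $0$ by \eqref{eq:delta}. The reverse Fatou lemma, applied to $\min\{\Psi,C\}$, now gives $\limsup\EE Y^2/\mu_\delta^2\le1$. Hence $Y\ge\mu_\delta/2$ w.h.p.

\smallskip
{\it Step 5: removing bad directions.}
Regard $Y$ as the Haar average of $f_\delta(A(\theta_1))$ over orthonormal bases. Let $Y'$ be the contribution of the bases that violate the conclusion. If $f_\delta(M)>0$, then $d_r(M)\le2\delta$ and $d_{r+1}(M)\ge S^{-1/2}\ge\sigma/\sqrt K$. So for large $n$, such an $M$ is clustered whenever it is rigid. For a fixed basis, the matrices $A(\theta_i),B_j$ are independent GOE matrices. Therefore
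\[
\EE Y'\le o(\mu_\delta)+\delta^{-\nu}\,\PP(G\text{ is not rigid})=o(\mu_\delta).
\]
By Markov's inequality, $Y'<Y$ w.h.p., and then a basis as required exists.
\end{proof}

When $k$ is large, the map $\beta$ of Section~2 is nearly a multiple of an isometry on the matrices that we use. Let $k\to\infty$ and $r\le R=o(k)$, with $r\ge1$ fixed. For each fixed $\eta>0$, outside probability $Ce^{-ck}$,
\begin{equation}\label{eq:iso}
\big||\beta(X)|^2-2k\|X\|_F^2\big|\le\eta k\|X\|_F^2
\end{equation}
holds for all $X=pp^T$ with $p\in\re^R$, and for all symmetric $X$ supported in the leading $r\times r$ block. Indeed, for fixed $X$, the law of $|\beta(X)|^2$ is $2\|X\|_F^2\chi_k^2$. The difference in \eqref{eq:iso} is a quartic form in $p$ in the first case, and a quadratic form in boundedly many variables in the second. Its supremum over the unit sphere is at most twice its maximum over a net of $C^R=e^{o(k)}$ points, so a union bound applies.

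\begin{pro}\label{pro:gap}
Let $k\to\infty$ with $k=o(n)$, and fix $r\ge2$ and $\eta>0$. Suppose some $\delta=o(k/\sqrt n)$ satisfies \eqref{eq:delta}. Then w.h.p.\ there is a unit vector $\theta$ with
\begin{equation}\label{eq:gap}
v(D(\theta))\ge(1-\eta)\frac k{2\sqrt n},\qquad
v^*(D(\theta))\le\Big(\frac1r+\eta\Big)\frac k{2\sqrt n}.
\end{equation}
\end{pro}

\begin{proof}
Let $M$ be clustered and $D=\lambda_1(M)I-M$. Take $\ell=k$, $h=2C_0k$, and
\[
R=r\ \text{ if }k\le n^{1/4},\qquad R=\lceil k(k/n)^{1/4}\rceil\ \text{ if }k>n^{1/4}.
\]
Then $R=o(k)$, and $R\ge n^{1/16}$ in the second case. By \eqref{eq:rigid}, $\kappa=(1+o(1))\sqrt n$, so $\tau\asymp k/\sqrt n$. Also $\eps^2=O(n^{-1/20})$ in the first case and $\eps^2=O((k/n)^{1/6})$ in the second. By \eqref{eq:iso}, w.h.p.
\[
\min_{|p|=1}\Phi(pp^T)\ge(1-o(1))\frac k{2\sqrt n},\qquad
\Phi\Big(\frac1r\sum_{a\le r}e_ae_a^T\Big)\le2\delta+(1+o(1))\frac k{2r\sqrt n}.
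\]
Proposition~\ref{pro:values} shows that $D$ satisfies both inequalities in \eqref{eq:gap} with probability $1-o(1)$, uniformly in $M$. Apply Proposition~\ref{pro:cluster}.
\end{proof}

For $k>n^{1/4}$, the proof of the first inequality used only the rigidity of $M$.

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:fail}}\,
By passing to subsequences, it is enough to treat three cases.

\smallskip
{\it Case 1: $k\ge2$ is constant and $m\ge3$.}
The choice $r=2$, $\delta=1/n$ satisfies \eqref{eq:delta}. Fix an orthonormal basis $\theta_1,\ldots,\theta_m$ and condition on $A(\theta_1)=M$, with $M$ clustered. Use Proposition~\ref{pro:values} with
\[
D=D(\theta_1),\quad R=2,\quad \ell=k+2,\quad h=\log n,\quad G_1=-A(\theta_2),\quad G_2=-A(\theta_3).
\]
Then $\kappa=(1+o(1))\sqrt n$ and $\eps\tau=o(1/\kappa)$. The matrix $L=N(w,0)$ differs from $D(\theta_1+w_1\theta_2+w_2\theta_3)$ by a multiple of $I$.

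Let $\mathcal Z$ be the plane of traceless symmetric $2\times2$ matrices. Choose $w\in\re^2$ so that
\[
b(w,0)\bullet Z+\frac{\beta(I/2)^T\beta(Z)}{2\kappa}=0\qquad\text{for all }Z\in\mathcal Z.
\]
This system almost surely has a unique solution, and the law of $\kappa w$ depends on neither $n$ nor $M$. So $|w|\le\varrho$ with probability $1-o(1)$. With this choice,
\[
\Phi(I/2+Z)-\Phi(I/2)=D_0\bullet Z+\frac{|\beta(Z)|^2}{4\kappa}\qquad(Z\in\mathcal Z).
\]
Let $\zeta=\min\{|\beta(Z)|:Z\in\mathcal Z,\ \|Z\|_F=1\}$. Its law also depends on neither $n$ nor $M$, and $\zeta>0$ almost surely because $k\ge2$. If $I/2+Z=pp^T$, then $\|Z\|_F^2=1/2$ and $D_0\bullet Z\ge-1/n$. Hence, with probability $1-o(1)$ uniformly in $M$, the value $v^*(L)$ is finite and
\[
v(L)-v^*(L)\ge\frac{\zeta^2}{8\kappa}-\frac1n-2C_1\eps\tau>0.
\]
By Proposition~\ref{pro:cluster}, w.h.p.\ this strict inequality occurs for some basis. So $\conv(V)\ne\HH$.

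\smallskip
{\it Case 2: $k\to\infty$ and $k\le n/\log n$.}
Apply Proposition~\ref{pro:gap} with $r=2$ and $\eta=1/8$. If $m\ge3$, take $\delta=1/n$. If $m=2$, the assumption $k/n^{1/6}\to\infty$ lets us choose $\delta=o(\min\{\sigma,k/\sqrt n\})$ with $\delta n^{1/3}\to\infty$.

\smallskip
{\it Case 3: $n/\log n<k\le n$.}
Let $D=D(e_1)$. Keep only the first $\lfloor n/\log n\rfloor$ constraints, which can only decrease $v$. The observation after Proposition~\ref{pro:gap} gives $v(D)\ge\sqrt n/(3\log n)$ w.h.p.

Let $R=\lceil n^{3/4}\rceil$, and let $b(y)$ be the leading $R\times R$ block of $B(y)$ in the eigenbasis of $A_1$. W.h.p.\ every unit vector $y\in\re^k$ satisfies
\[
\|b(y)\|_F\ge R/2,\qquad \|b(y)\|\le C\sqrt n,\qquad |\tr b(y)|\le C\sqrt{Rn}.
\]
The first bound is the least singular value estimate for a Gaussian matrix with $R(R+1)/2$ rows and $k=o(R^2)$ columns. The second is the net bound in Lemma~\ref{lem:schur}(i). The third bounds the length of a vector of $k$ independent $N(0,2R)$ variables.

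If $b(y)\succeq0$, then $\|b(y)\|_F^2\le\|b(y)\|\tr b(y)$. This would give $n^{3/2}\le Cn^{11/8}$, so no $b(y)$ with $y\ne0$ is positive semidefinite. By separation, some $X\in\Omega$ has $\beta(X)=0$. Therefore $v^*(D)\le d_R=O(n^{1/3})<v(D)$.
\qed

\section{The size of the error}

We now measure how much larger $\HH$ is than $\conv(V)$. For $0<\alpha<1/3$, call $\alpha$ {\it noncritical} if there is an integer $r\ge1$ with
\begin{equation}\label{eq:r}
\nu_r<(m-1)\,\frac{3-6\alpha}{2-6\alpha}<\nu_{r+1},
\end{equation}
and denote this integer by $r(m,\alpha)$. Every $\alpha\in[1/3,1)$ is also called noncritical, with $r(m,\alpha)=\infty$.

\begin{theorem}\label{thm:dist}
Let the $A_i,B_j$ be independent GOE matrices, with $m\ge2$ fixed. Let $k=n^{\alpha+o(1)}$, where $\alpha\in(0,1)$ is noncritical. Then $V\neq\emptyset$ w.h.p., and
\[
\frac{\sqrt n}k\,\dist(\conv(V),\HH)\ \longrightarrow\ \frac12\Big(1-\frac1{r(m,\alpha)}\Big)
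\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Fix an $n^{-2}$-net of the unit sphere in $\re^m$ of polynomial size. W.h.p.\ all $A_i$, and all $A(\theta)$ with $\theta$ in the net, are rigid. When $T\ne\emptyset$, both $v$ and $v^*$ are $1$-Lipschitz in the operator norm. So restricting \eqref{eq:dist} to the net changes it by $O(n^{-3/2})=o(k/\sqrt n)$. We use $\ell=k$ and $h=2C_0k$. Events whose failure probability is $Ce^{-ck}$ then hold at all net points w.h.p.

\smallskip
{\it Upper bound for $v$.}
For a net point $\theta$, form $D'\succeq D(\theta)$ by replacing each $d_i$ with $i\ge2$ by $\max\{d_i,\sqrt k\}$. Use \eqref{eq:par} for $D'$ with $R=1$. By \eqref{eq:rigid}, the number of changed entries has order $k^{3/4}n^{1/4}=o(n)$, and they contribute $O((kn)^{1/4})=o(\sqrt n)$ to $\kappa$. Thus $\kappa=(1+o(1))\sqrt n$ and $\eps^2=O(\sqrt{k/n})$. Proposition~\ref{pro:values}(i),(iii) and \eqref{eq:iso} show that w.h.p.\ $T\ne\emptyset$ and, throughout the net,
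\begin{equation}\label{eq:vup}
v(D(\theta))\le v(D')=v^*(D')=(1+o(1))\frac k{2\sqrt n}.
\end{equation}
Since $v^*(D(\theta))\ge0$, this is the required upper bound on the distance when $\alpha\ge1/3$.

\smallskip
{\it Lower bound for $v^*$.}
Let $\alpha<1/3$ and $r=r(m,\alpha)$. By \eqref{eq:r}, we can choose a small $\eta>0$ and $p>m-1$ with
\[
p\,(\tfrac12-\alpha-\eta)<\nu_{r+1}(\tfrac13-\alpha-\eta).
\]
Choose also a fixed $r'>r$ with $\nu_{r'}>6p$. Two applications of Proposition~\ref{pro:none} show that w.h.p.\ all unit vectors $\theta$ satisfy
\[
d_{r+1}(A(\theta))\ge n^{\alpha-1/2+\eta},\qquad d_{r'}(A(\theta))\ge n^{-1/5}.
\]
Use \eqref{eq:par} for $D(\theta)$ with $R=r$. The boundedly many terms with $r<i<r'$ contribute $o(\sqrt n)$ to $\kappa$. So $\kappa=(1+o(1))\sqrt n$ by \eqref{eq:rigid}, and $\eps\to0$. Every $X\in\Omega$ has $\|X\|_F^2\ge1/r$. By Proposition~\ref{pro:values}(i) and \eqref{eq:iso}, w.h.p.\ throughout the net,
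\[
v^*(D(\theta))\ge(1-o(1))\frac k{2r\sqrt n}.
\]
Together with \eqref{eq:vup}, this gives the upper bound on the distance.

\smallskip
{\it Lower bound for the distance.}
If $r(m,\alpha)=1$, there is nothing left to prove. If $2\le r=r(m,\alpha)<\infty$, the left inequality in \eqref{eq:r} shows that $\delta=n^{\alpha-1/2-\eta}$ satisfies \eqref{eq:delta} for small $\eta>0$. If $\alpha\ge1/3$, then for any fixed $r\ge2$, the choice $\delta=n^{-1/6-\eta}$ satisfies \eqref{eq:delta} for small $\eta>0$. In both cases $\delta=o(k/\sqrt n)$. Proposition~\ref{pro:gap} and \eqref{eq:dist} give, w.h.p.,
\[
\dist(\conv(V),\HH)\ge\Big(1-\frac1r-o(1)\Big)\frac k{2\sqrt n}.
\]
When $\alpha\ge1/3$, let $r\to\infty$.
\end{proof}

\begin{exm}
The critical exponents are the positive numbers of the form
\[
\frac{2\nu_r-3(m-1)}{6(\nu_r-m+1)}\qquad\text{with }\nu_r>m-1.
\]
They increase to $1/3$. The table lists, for the first few limiting values in Theorem~\ref{thm:dist}, the interval of $\alpha$ on which each occurs.
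\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
\text{limit}&0&1/4&1/3&3/8\\\hline
m=2&(0,\frac16)&(\frac16,\frac7{24})&(\frac7{24},\frac5{16})&(\frac5{16},\frac{25}{78})\\
m=3&\text{none}&(0,\frac29)&(\frac29,\frac27)&(\frac27,\frac{11}{36})\\
m=4&\text{none}&(0,\frac1{12})&(\frac1{12},\frac14)&(\frac14,\frac{19}{66})
\end{array}
\]
For instance, let $m=2$ and $k=\lfloor n^{1/5}\rfloor$. By the remark in Section~2, w.h.p.\ the sets $\conv(V)$ and $\HH$ have the same supporting line in all but a vanishing fraction of directions. Nevertheless, their distance is $(1/4+o(1))\,n^{-3/10}$.
\qed
\end{exm}

\section{A common denominator}

Nie \cite[Section~4]{Nie} also treated quadratic rational functions with a common denominator, under one quadratic constraint. For $x\in\re^{n-1}$, let $\tilde x=(1,x)\in\re^n$ and
\[
f_i(x)=\tilde x^TA_i\tilde x,\qquad g_j(x)=\tilde x^TB_j\tilde x.
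\]
Consider the set
\[
U=\Big\{\Big(\frac{f_1(x)}{1+x^Tx},\ldots,\frac{f_m(x)}{1+x^Tx}\Big):\ g_1(x)=\cdots=g_k(x)=0\Big\}.
\]
Homogenizing as in \cite{Nie} leads to the same relaxation $\HH$.

\begin{pro}
If the $A_i,B_j$ are independent GOE matrices, then $\overline{\conv(U)}=\conv(V)$ almost surely. Hence Theorems~\ref{thm:exact}, \ref{thm:fail} and \ref{thm:dist} hold with $\overline{\conv(U)}$ in place of $\conv(V)$.
\end{pro}

\begin{proof}
Let $\Sigma$ be the equator of the unit sphere in $\re^n$ on which the first coordinate vanishes. Then $U$ is the image of $T\setminus\Sigma$ under the map in \eqref{eq:V}. Since $V$ is compact, it suffices to show that $T\setminus\Sigma$ is dense in $T$.

The map $(B_1,\ldots,B_k,x)\mapsto(x^TB_jx)_j$, with $x\in\Sigma$, is a submersion. By parametric transversality, $0$ is almost surely a regular value of $x\mapsto(x^TB_jx)_j$ on $\Sigma$. At a point of $T\cap\Sigma$, the $k$ constraints and the first coordinate then have independent differentials on the sphere. So the point is a limit of points of $T\setminus\Sigma$.
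\end{proof}

In particular, for Gaussian data and fixed $m\ge3$, a second quadratic equation already makes the first order relaxation of this rational parameterization inexact w.h.p.

\end{document}
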